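\documentclass[10pt]{elsarticle}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{result}{Main Result}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}[section]
\newcommand{\ttl}[1]{\textbf{\emph{(#1)}}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\begin{frontmatter}

\title{The Boundary of Intrinsic Stability: Exponential Delay and Complexity Bounds for Linear Networks with One Time-Varying Time-Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A network whose Lipschitz matrix has spectral radius less than one is called intrinsically stable, and no bounded time-varying delay can destabilize it. Reber and Webb asked whether a spectral radius equal to one, or slightly larger, still signals resilience to delays. We answer this for the systems in which the question arose, the $n$-dimensional linear networks $\x^{k+1}=A\x^k+B\x^{k-\tau(k)}$ with one arbitrarily varying delay. Call such a network critical if the spectral radius equals one. We show that when a critical network is scaled by $1+\eps$ with $\eps>0$ small, the least delay bound that destabilizes it is constant, of order $\log(1/\eps)$, or infinite, according to the sign patterns of its critical components. Among critical networks the largest finite value of this delay bound is $3^{(1+o(1))n}$. Finally, deciding whether a critical network is stable for every delay bound is EXPTIME-complete. It can be done in time $2^{O(n)}$, after polynomial-time preprocessing, and unconditionally not in time $2^{o(n)}$. Hence no efficient test extends intrinsic stability to an exact criterion on its own boundary.
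\end{abstract}

\end{frontmatter}

\section{Introduction}

The elements of a physical, biological or computational network act on information that is out of date. How far out of date is rarely known and may change from one moment to the next. It is therefore useful to have stability tests that do not involve the delays at all.

Intrinsic stability, introduced by Bunimovich and Webb \cite{BW}, is such a test. It asks that a matrix of Lipschitz constants have spectral radius less than one. Reber and Webb \cite{RW} proved that this guarantees stability under all bounded time-varying delays, and Leishman and Webb \cite{LW} have carried the method over to differential equations. The main attraction of the test is its cost: one spectral computation replaces a separate analysis for each delay bound.

The principal application in \cite{RW} is to linear networks with an undelayed part and a delayed part. One of the examples there has spectral radius exactly one, and yet was known to tolerate delays of length $9.61\times10^8$. The authors leave open whether a spectral radius at or just above one indicates resilience to delays \cite[Section 4.1]{RW}. The goal of this paper is to answer that question for these networks, in which all delayed interactions share one time-varying delay, and to determine what it costs to extend the test to spectral radius one. We call this the \emph{critical} case. There are three results.

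First, scaling a critical network by $1+\eps$ leads to exactly three possible behaviors for small $\eps$. The least destabilizing delay bound is constant, has order $\log(1/\eps)$, or is infinite (Main Result \ref{Trichotomy}). The example of \cite{RW} is of the second kind. Second, a critical network with $n$ elements that can be destabilized at all can be destabilized by delays of length at most $3^{(1+o(1))n}$, and we construct networks showing that the base $3$ is optimal (Main Result \ref{Longest}). Third, deciding whether a critical network is stable for all delay bounds is EXPTIME-complete and requires time exponential in $n$ (Main Result \ref{Complexity}). This lower bound does not rely on $\mathrm{P}\ne\mathrm{NP}$ or any other conjecture.

Spectral radius one has been studied before in the theory of asynchronous iterations. When every component may be read with its own delay, Chazan and Miranker \cite{CM} showed that the strict inequality is necessary as well as sufficient. Convergence results at spectral radius one are known for nonnegative matrices with undelayed self-interactions \cite{LM,BT}. We allow arbitrary signs and make no assumption on the diagonal.

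The closest work in method concerns sets of matrices that do not expand a polyhedral norm or seminorm. Convergence of their products can be read off from their action on the faces of the unit ball, an idea due to Paz \cite{Paz} and to Lagarias and Wang \cite{LaW}. Blondel and Olshevsky \cite{BO} use it to show that consensus is decidable, and they prove that it is NP-hard. Chevalier, Hendrickx and Jungers \cite{CHJ} use antichains of faces to find the longest period that must be examined. For stochastic matrices this has order $3^n/\sqrt n$, and they attain it with exponentially many matrices. Our Proposition \ref{Criterion} is an adaptation of this method, and our construction also uses an antichain. Those results, however, apply to a delayed network one delay bound $L$ at a time, in dimension $n(L+1)$. They do not limit the values of $L$ that must be examined. Moreover, our lower bounds must be achieved with only two matrices, both of which act at every step.

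As for complexity, Toker and \"Ozbay \cite{TO} proved NP-hardness of delay-independent stability for differential equations with several constant delays. For feedback systems that switch among a given finite set of delays, with a gain depending on the delay, stability is NP-hard and boundedness is undecidable \cite{JDD}. We know of no earlier determination of the complexity of the critical case.

The paper is organized as follows. Section \ref{sec:2} defines critical networks and Section \ref{sec:3} describes their stability in terms of signs. Sections \ref{sec:4}, \ref{sec:5} and \ref{sec:6} contain the three main results, and Section \ref{sec:7} lists some remaining questions. Proofs are collected in the Appendix.

\section{Critical Dynamical Networks}\label{sec:2}

For $A,B\in\mathbb{R}^{n\times n}$ and an integer $L\ge1$ we consider the network
\begin{equation}\label{system}
\x^{k+1}=A\x^k+B\x^{k-\tau(k)},\qquad \tau(k)\in\{1,\dots,L\},\quad k\ge0,
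\end{equation}
with arbitrary initial states $\x^{-L},\dots,\x^0\in\mathbb{R}^n$. Absolute values of matrices are taken entrywise, $\rho$ is the spectral radius, and $\|\cdot\|$ is the maximum norm or the matrix norm it induces.

\begin{definition}\ttl{Destabilizing Delay}
The pair $(A,B)$ is \emph{$L$-stable} if every solution of \eqref{system}, for every sequence $\tau$, tends to $\mathbf{0}$. Its \emph{destabilizing delay} $L^*(A,B)$ is the least $L$ for which it is not $L$-stable, and is $\infty$ if there is no such $L$.
\end{definition}

For fixed $L$, system \eqref{system} switches among $L$ block companion matrices. We use two standard facts about a finite set of matrices \cite{BeW,Jungers}. Its infinite products all tend to zero if and only if its joint spectral radius is less than one. If the set is block triangular, its joint spectral radius is the largest of those of its diagonal blocks.

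By the first fact, $L$-stability implies exponential decay, uniformly over $\tau$ and over initial states of norm at most one. For the second, restrict $A$ and $B$ to the strongly connected components of the graph of $|A|+|B|$, and call the resulting pairs the \emph{components} of $(A,B)$. Then
\begin{equation}\label{components}
L^*(A,B)=\min\{L^*(A',B'):(A',B')\text{ is a component of }(A,B)\}.
\end{equation}

In \cite{RW} the network \eqref{system} is intrinsically stable if $\rho(|\widetilde A|)<1$, where
\[
\widetilde A=\begin{bmatrix}A&B\\ I&0\end{bmatrix},
\]
and in that case $L^*(A,B)=\infty$ by \cite[Main Result 2]{RW}. It is convenient to use $r=\rho(|A|+|B|)$ instead. Testing on positive vectors shows, for $\mu>0$, that $\rho(|\widetilde A|)<\mu$ if and only if $\rho(\mu^{-1}|A|+\mu^{-2}|B|)<1$. Hence $\rho(|\widetilde A|)$ lies between $r$ and $\sqrt r$. The two numbers are on the same side of one, and near one their distances from it are comparable.

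\begin{definition}\ttl{Critical and Normalized Pairs}
The pair $(A,B)$ is \emph{critical} if $\rho(|A|+|B|)=1$. It is \emph{normalized} if every row of $|A|+|B|$ sums to one, and \emph{irreducible} if $|A|+|B|$ is irreducible.
\end{definition}

Normalized pairs are critical. By the Perron--Frobenius theorem, a positive rescaling of the coordinates turns any irreducible pair with $r>0$ into $r$ times a normalized pair. This changes neither $L^*$ nor the sign of any entry.

\section{Sign Patterns and Schedules}\label{sec:3}

In a normalized network each new coordinate is a signed average of earlier ones. It can be as large as they are only if each of them has the right sign. We follow these requirements backward in time.

A \emph{literal} is a signed coordinate $\sigma i$, with $\sigma=\pm1$ and $1\le i\le n$. A set of literals is \emph{consistent} if it contains no pair $+i,-i$, so there are $3^n$ consistent sets. The \emph{sign vector} of a consistent set has $i$th entry $\sigma$ if the set contains $\sigma i$, and $0$ if it contains neither sign. Put
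\[
a(\sigma i)=\{\sigma\sgn(A_{ij})\,j:A_{ij}\ne0\},\qquad b(\sigma i)=\{\sigma\sgn(B_{ij})\,j:B_{ij}\ne0\},
\]
and extend $a$ and $b$ to sets by taking unions. For a word $w$ in the letters $a,b$, let $w(R)$ be the result of applying its letters to $R$ one after another.

\begin{definition}\ttl{Schedules and Cancellation}
An \emph{$L$-schedule} is a sequence $R_0,R_1,\dots$ of consistent sets with $R_0\ne\emptyset$ such that, for every $t\ge0$,
\begin{equation}\label{schedule}
a(R_t)\subseteq R_{t+1}\quad\text{and}\quad b(R_t)\subseteq R_{t+1+\theta(t)}\quad\text{for some }\theta(t)\in\{1,\dots,L\}.
\end{equation}
Let $\lambda(A,B)$ be the least $L$ for which an $L$-schedule exists, or $\infty$ if there is none. The pair is \emph{cancelling} if $w(\{\ell\})$ is inconsistent for some word $w$ and literal $\ell$.
\end{definition}

Both notions depend only on the signs of the entries of $A$ and $B$.

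\begin{proposition}\ttl{Stability of Critical Networks}\label{Criterion}
If $(A,B)$ is normalized then $L^*(A,B)=\lambda(A,B)$. If $(A,B)$ is critical then $L^*(A,B)$ is the minimum of $\lambda$ over its critical components.
\end{proposition}

A \emph{cycle} is a periodic sequence of consistent sets, not all empty, in which $a(R_t)\subseteq R_{t+1}$ and each $b(R_t)$ is contained in some term. A cycle of period $p$, started at a nonempty term, is a $p$-schedule. Conversely, a normalized pair with a schedule has a cycle (Lemma \ref{Partial}).

\section{Networks Near the Critical Value}\label{sec:4}

\begin{result}\ttl{Resilience Near the Critical Value}\label{Trichotomy}
Let $(A,B)$ be a normalized irreducible pair whose nonzero entries have modulus at least $\alpha>0$, and write $L_\eps=L^*((1+\eps)A,(1+\eps)B)$. There are $\eps_0,c,C>0$, depending only on $n$ and $\alpha$, such that exactly one of the following holds.
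\begin{enumerate}
\item[(i)] The pair has a schedule, and $L_\eps=\lambda(A,B)<\infty$ for $0\le\eps\le\eps_0$.
\item[(ii)] The pair has no schedule and is not cancelling. Then $L_0=\infty$ and
\[
c\log(1/\eps)\le L_\eps\le C\log(1/\eps)\quad\text{for }0<\eps\le\eps_0.
\]
\item[(iii)] The pair is cancelling, and $L_\eps=\infty$ for $0\le\eps\le\eps_0$.
\end{enumerate}
\end{result}

Thus the condition $r<1$ cannot be relaxed in case (i), can be relaxed to $r\le1$ but to no larger threshold in case (ii), and can be relaxed to $r\le1+\eps_0$ in case (iii). By \eqref{components}, every critical pair shows one of the same three behaviors, with constants depending on the pair, because its noncritical components remain intrinsically stable for small $\eps$.

\begin{example}\ttl{The Three Cases}
The scalar pair $A=B=\frac12$ has the constant schedule $R_t=\{+1\}$ and is in case (i). The pair $A=B=\frac14\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]$ is in case (iii), since $a^2(\{+1\})$ contains $+2$ and $-2$. The network of \cite[Example 4.5]{RW} is
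\[
A=\begin{bmatrix}0.8&0\\0.05&0.9\end{bmatrix},\qquad B=\begin{bmatrix}-0.1&0\\-0.2&-0.1\end{bmatrix}.
\]
Its only critical component is the scalar pair $(0.9,-0.1)$, for which $a(\ell)=\{\ell\}$ and $b(\ell)=\{-\ell\}$. This pair is not cancelling. It has no schedule, since a literal of $R_0$ would lie in every $R_t$ and its negative in some $R_t$. So the network is stable for every $L$, while its multiple by $1+\eps$ has destabilizing delay of order $\log(1/\eps)$.
\end{example}

\subsection{Application: Nonlinear Networks with Interactions of Fixed Sign}

The stability statements in Main Result \ref{Trichotomy} do not need linearity.

\begin{proposition}\ttl{Nonlinear Networks}\label{Nonlinear}
Let $(A,B)$, $\eps_0$ and $c$ be as in Main Result \ref{Trichotomy} and its proof, and let $0\le\eps\le\eps_0$. Let $F(\x,\y)$ be continuously differentiable, with $\partial F_i/\partial x_j$ always between $0$ and $(1+\eps)A_{ij}$, and $\partial F_i/\partial y_j$ always between $0$ and $(1+\eps)B_{ij}$. Assume $L<\lambda(A,B)$ in case (i), and $L\le c\log(1/\eps)$ in case (ii) with $\eps>0$. Otherwise $L$ is arbitrary. Then any two solutions of $\x^{k+1}=F(\x^k,\x^{k-\tau(k)})$ with the same delays $1\le\tau(k)\le L$ approach each other exponentially.
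\end{proposition}

This covers, for instance, the neural network $F(\x,\y)=A\x+B\tanh(\y)+\mathbf{c}$.

\section{The Longest Destabilizing Delay}\label{sec:5}

Delay-dependent methods certify stability up to some finite $L$. For a critical network, how large must $L$ be before such a certificate implies stability for all delay bounds?

\begin{result}\ttl{The Longest Destabilizing Delay}\label{Longest}
Let $\Lambda(n)$ be the largest finite value of $L^*(A,B)$ among critical pairs of $n\times n$ matrices. Then
\[
3^{\,n-O(n\log\log n/\log n)}\le\Lambda(n)\le3^{\,n+O(\sqrt{n\log n})}.
\]
In particular $\Lambda(n)^{1/n}\to3$.
\end{result}

For the lower bound we build networks in which a schedule must contain a winning strategy for a two-player game. Part of the network forms a clock. The time at which a position of the game is placed in the schedule, relative to this clock, selects the first player's move. The matrix $B$ then forces both replies of the opponent to appear soon afterward. Different positions cannot share a time step, so the delay must be long enough to make room for all of them. To reach the base $3$, nearly every coordinate stores one of three values: a positive literal, a negative literal, or neither.

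\section{Analytical and Computational Considerations}\label{sec:6}

A critical pair with rational entries can be tested as follows.

\medskip
\emph{Step 1:} Find the critical components. An irreducible nonnegative matrix $M$ has spectral radius one exactly when $M\x=\x$ has a solution with all entries at least one, which is a linear program.

\medskip
\emph{Step 2:} Discard the cancelling components. To recognize them, join a pair of literals $(\ell_1,\ell_2)$ to each pair in $a(\ell_1)\times a(\ell_2)$ and in $b(\ell_1)\times b(\ell_2)$, and search for a path from some $(\ell,\ell)$ to some $(\ell',-\ell')$.

\medskip
\emph{Step 3:} For each remaining component, form the graph on its consistent sets with an edge $R\to R'$ when $a(R)\subseteq R'$. Repeatedly delete any vertex $R$ that lies on no closed walk of positive length in the current graph, or for which no vertex in its current strong component contains $b(R)$. Then $L^*(A,B)=\infty$ if and only if no nonempty set survives, for any component.

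\medskip
The first two steps take polynomial time and the third takes time $2^{O(n)}$. This last cost cannot be avoided.

\begin{result}\ttl{The Cost of the Critical Case}\label{Complexity}
Given a critical pair of rational $n\times n$ matrices, whether $L^*(A,B)=\infty$ can be decided in time $2^{O(n)}$ plus a polynomial in the input length. The problem is EXPTIME-complete under polynomial-time many-one reductions. Moreover, there is $\delta>0$ such that no deterministic Turing machine solves it in time $O(2^{\delta n})$. Both hardness statements hold even for normalized pairs whose nonzero entries have the form $\pm1/d$ with integers $1\le d\le2n$.
\end{result}

Consequently, any sufficient condition for delay-independent stability that can be checked in polynomial time misses infinitely many critical networks that are stable for every $L$.

\section{Conclusion}\label{sec:7}

For linear networks with one time-varying delay, the resilience that remains at the boundary of intrinsic stability is governed by the signs of the interactions. It can be determined exactly, but only at exponential cost, and an instability may stay hidden until the delay is exponentially long.

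Some questions remain. The two error terms in Main Result \ref{Longest} do not match. The constants $c$ and $C$ produced by our proof are far apart, and we do not know whether $L_\eps/\log(1/\eps)$ always converges in case (ii). Our destabilizing delays also change abruptly, and we have not treated delays with a limited rate of change.

\section{Appendix}

\subsection{Appendix A}

Here we prove Propositions \ref{Criterion} and \ref{Nonlinear} and Main Result \ref{Trichotomy}. In the four lemmata, $(A,B)$ is normalized, its nonzero entries have modulus at least $\alpha$, and $r=1+\eps\ge1$.

A \emph{path} is a sequence of literals in which each step is labelled $a$ or $b$ and leads from $\ell$ to an element of $a(\ell)$ or $b(\ell)$, respectively. Its \emph{weight} is the product of the moduli of the corresponding matrix entries. The weights of the steps leaving any literal sum to one, so every path can be continued. The negative of a path is a path with the same labels.

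\begin{lemma}\ttl{Schedules Destabilize}\label{Destabilize}
If $(A,B)$ has an $L$-schedule then $(rA,rB)$ is not $L$-stable.
\end{lemma}

\begin{proof}
Fix $T\ge1$. Put $\tau(T-1-t)=\theta(t)$ for $0\le t<T$, and let $\x^{T-t}$ be the sign vector of $R_t$ for $T\le t\le T+L$. We claim that $\sigma x_i^{T-t}\ge1$ whenever $\sigma i\in R_t$ and $0\le t\le T+L$. This holds for $t\ge T$. For $t<T$ we have
\[
\sigma x_i^{T-t}=r\sum_j|A_{ij}|\,\sigma\sgn(A_{ij})\,x_j^{T-(t+1)}+r\sum_j|B_{ij}|\,\sigma\sgn(B_{ij})\,x_j^{T-(t+1+\theta(t))}\ge r
\]
by \eqref{schedule} and downward induction. So $\|\x^T\|\ge1$, with initial states of norm at most one. Since $T$ is arbitrary, the decay cannot be uniformly exponential.
\end{proof}

A \emph{partial $L$-schedule of length $T$} is a list $R_0,\dots,R_{T+L}$ of consistent sets with $R_0\neq\emptyset$ that satisfies \eqref{schedule} for $t<T$. Let $K=3^n2^{3^n}$.

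\begin{lemma}\ttl{Partial Schedules}\label{Partial}
If there are partial $L$-schedules of every length, there is an $L$-schedule. If there is a partial $L$-schedule of length $K(L+1)$, there is a cycle.
\end{lemma}

\begin{proof}
The first statement is K\"onig's lemma. For the second, the pair $(R_t,\{R_t,\dots,R_{t+L}\})$ takes at most $K$ values. It therefore has the same value at two times $t_1<t_2$ among $0,L+1,\dots,K(L+1)$. Repeat $R_{t_1},\dots,R_{t_2-1}$ periodically. The condition on $a$ holds since $R_{t_2}=R_{t_1}$. For $t_1\le t<t_2$ we have $b(R_t)\subseteq R_s$ with $t_1<s\le t_2+L$. If $s\ge t_2$ then $R_s$ is one of $R_{t_1},\dots,R_{t_1+L}$, so in all cases $R_s$ is a term of the periodic sequence. Finally, following a path from a literal of $R_0$ gives nonempty terms at gaps of at most $L+1$. Hence one of $R_{t_1},\dots,R_{t_1+L}$ is nonempty.
\end{proof}

\begin{lemma}\ttl{Cancellation Stabilizes}\label{Stabilize}
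Let $T\ge1$ and $\eps\le(\alpha/2)^T$. Suppose that either
\begin{enumerate}
\item[(1)] there is no partial $L$-schedule of length $T$, or
\item[(2)] for each $i$ there is a word $w$ of length $T$ with $w(\{+i\})$ inconsistent.
\end{enumerate}
Let each entry of $A(k)$ and $B(k)$ lie between $0$ and the corresponding entry of $rA$ and $rB$. Then every solution of $\x^{k+1}=A(k)\x^k+B(k)\x^{k-\tau(k)}$ with $1\le\tau(k)\le L$ tends to $\mathbf 0$ exponentially.
\end{lemma}

\begin{proof}
Fix $i$ and $k\ge T(L+1)$, and put $\theta(t)=\tau(k-1-t)$. Consider paths that start from $+i$ at \emph{age} $0$, where a step taken at age $t$ leads to age $t+1$ if labelled $a$, and to age $t+1+\theta(t)$ if labelled $b$. In case (1) stop a path when its age is first at least $T$. In case (2) stop it after $T$ steps. The stopped paths $\pi$ have at most $T$ steps, so their weights $w_\pi$ are at least $\alpha^T$, and these weights sum to one. Repeated substitution gives
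\[
x_i^k=\sum_\pi c_\pi\,\sigma_\pi\,x_{j_\pi}^{k-t_\pi},\qquad 0\le c_\pi\le r^Tw_\pi,
\]
where $\pi$ ends at the literal $\sigma_\pi j_\pi$ at age $t_\pi$.

Two stopped paths $\pi,\pi'$ end at opposite literals at the same age. In case (2) this holds because paths with the same word have the same age. In case (1), let $R_t$ be the set of literals visited at age $t$, for $t\le T+L$. These sets satisfy \eqref{schedule} for $t<T$, so one of them is inconsistent. Two paths thus reach opposite literals at the same age, and we continue them by opposite steps until they stop.

Since $|c_\pi-c_{\pi'}|\le r^T\max(w_\pi,w_{\pi'})\le r^T(w_\pi+w_{\pi'}-\alpha^T)$, we obtain
\[
\|\x^k\|\le r^T(1-\alpha^T)\max_{1\le t\le T(L+1)}\|\x^{k-t}\|.
\]
Here $r^T(1-\alpha^T)\le\exp(\eps T-\alpha^T)<1$, because $T<2^T$.
\end{proof}

\begin{lemma}\ttl{Logarithmic Delays Destabilize}\label{Log}
Suppose that $(A,B)$ is irreducible and not cancelling, and that $B\ne0$. Then $L_\eps\le C\log(1/\eps)$ for $0<\eps\le\eps_0$, where $C$ and $\eps_0$ depend only on $n$ and $\alpha$.
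\end{lemma}

\begin{proof}
List the distinct sets $w(\{+1\})$, including that of the empty word, as $S_1,\dots,S_\kappa$. They are consistent, so $\kappa\le3^n$. Put $S_{s+\kappa}=S_s$ for $s\in\mathbb Z$, and set
\[
d=n(\kappa+1),\qquad h=n\lceil(d+1)\alpha^{-n}\log(1/\eps)\rceil,\qquad L=(\kappa+1)h.
\]
From every literal some path of at most $n$ steps contains a $b$-step. Hence $\||A|^n\|\le1-\alpha^n$, and $\eta=\||A|^h\|$ satisfies $\eta\le\eps^{d+1}$. For small $\eps$ we have $r^h\le2$ and $r(1-\eta)\ge\gamma$, where $\gamma=1+\eps/2$.

For $s\ge1$ and $0\le j<h$, let $s'(s,j)$ be the index in $[s-\kappa-1,s-2]$ with $S_{s'(s,j)}=b(a^j(S_s))$. At time $k=sh-1-j$ use the delay $\tau(k)=k-s'(s,j)h$, which lies in $[1,L]$. For the pair $(rA,rB)$ the samples $\y^s=\x^{sh}$ then satisfy
\begin{equation}\label{sampled}
\y^s=r^hA^h\y^{s-1}+\sum_{j=0}^{h-1}r^{j+1}A^jB\,\y^{s'(s,j)}.
\end{equation}
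This is a $\kappa$-periodic linear recursion for $(\y^s,\dots,\y^{s-\kappa})\in\mathbb R^d$, with arbitrary initial value. Let $\Phi$ be its transition matrix over $\kappa(\kappa+1)$ steps. Let $\Phi_0$ be the corresponding matrix when the first term on the right of \eqref{sampled} is omitted.

Solve the shortened recursion with $\z^s$ equal to the sign vector of $S_s$ for $-\kappa\le s\le0$. A path from $S_s$ with $j$ steps $a$ followed by one step $b$ ends in $S_{s'(s,j)}$. Since $|B|\one=\one-|A|\one$, the total weight of such paths from a literal $\sigma i$, over $0\le j<h$, is $1-(|A|^h\one)_i\ge1-\eta$. Induction gives
\[
\sigma z_i^s\ge\gamma^{\lceil s/(\kappa+1)\rceil}\quad\text{for all }\sigma i\in S_s.
\]
As $\{+1\}$ occurs among any $\kappa$ consecutive sets $S_s$, the matrix $\Phi_0$ has an eigenvalue $\mu$ with $|\mu|\ge\gamma$.

The one-step matrices of the two recursions have norm at most $2$ and differ by at most $2\eta$. So $\|\Phi\|$, $\|\Phi_0\|$ and $|\mu|$ are bounded in terms of $n$, and
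\[
|\det(\mu I-\Phi)|=|\det(\mu I-\Phi)-\det(\mu I-\Phi_0)|\le C_n\eps^{d+1}
\]
with $C_n$ depending only on $n$. If $\rho(\Phi)<1$, the left side is at least $(\eps/2)^d$, which is impossible for small $\eps$. Hence $\rho(\Phi)\ge1$ and $(rA,rB)$ is not $L$-stable.
\end{proof}

\begin{proof}[Proof of Proposition \ref{Criterion}]
For a normalized pair, Lemma \ref{Destabilize} gives $L^*\le\lambda$. Lemmata \ref{Partial} and \ref{Stabilize} with $\eps=0$ give $L$-stability for $L<\lambda$. The second statement follows from \eqref{components}, since critical components can be normalized and the others are intrinsically stable.
\end{proof}

\begin{proof}[Proof of Main Result \ref{Trichotomy} and Proposition \ref{Nonlinear}]
There are finitely many sign patterns in dimension $n$, so any integer $T$ chosen from the sign pattern is bounded in terms of $n$.

Suppose there is a schedule. Lemma \ref{Destabilize} gives $L_\eps\le\lambda$. If $\lambda>1$, then by Lemma \ref{Partial} there is a $T$ for which no partial $(\lambda-1)$-schedule of length $T$ exists. Lemma \ref{Stabilize} gives $L_\eps\ge\lambda$ for $\eps\le(\alpha/2)^T$.

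Suppose the pair is cancelling. By irreducibility and symmetry under negation, for every $i$ some $w(\{+i\})$ is inconsistent. An inconsistent set remains so under at least one of $a$ and $b$, so these words can be given a common length $T$. Lemma \ref{Stabilize} gives $L_\eps=\infty$ for $\eps\le(\alpha/2)^T$. In particular there is no schedule, so the three cases are exclusive.

In the remaining case there is no cycle, and hence no partial $L$-schedule of length $K(L+1)$, for any $L$. Since $K(L+1)\le2KL$, Lemma \ref{Stabilize} applies when $\eps=0$, and when $L\le c\log(1/\eps)$ with $c=1/(2K\log(2/\alpha))$. Also $B\ne0$, as otherwise $R_t=a^t(\{+1\})$ would be a schedule. The upper bound is now Lemma \ref{Log}.

Every stability statement above came from Lemma \ref{Stabilize}. By the mean value theorem, that lemma applies to the difference of two solutions in Proposition \ref{Nonlinear}.
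\end{proof}

\subsection{Appendix B}

Here we prove the upper bounds in Main Results \ref{Longest} and \ref{Complexity}.

\begin{proof}[Proof of the upper bound in Main Result \ref{Longest}]
By Proposition \ref{Criterion} and Lemma \ref{Partial}, it suffices to show that a normalized pair with a cycle $(R_t)_{t\in\mathbb Z}$ has a cycle of period at most $3^{n+O(\sqrt{n\log n})}$.

The powers of a Boolean matrix of order $\nu$ are periodic from the exponent $(\nu-1)^2+1$ on, and their period is the least common multiple of the periods of the nontrivial strong components of its graph (see \cite{DD}). These periods have sum at most $\nu$, so their least common multiple is $\exp(O(\sqrt{\nu\log\nu}))$ by Landau's theorem \cite{Landau}. The map $a$ is a Boolean matrix of order $2n$. Hence there is a positive integer $h=\exp(O(\sqrt{n\log n}))$ with $a^{2h}=a^h$.

Put $E_t=a^h(R_t)$. Then $a(E_t)\subseteq E_{t+1}$ and $E_t\subseteq R_{t+h}$. Applying $a^h$ to the last inclusion gives $E_t\subseteq E_{t+h}$. As the sequence $E_t$ is periodic, equality holds. Therefore $E_t=E_{t-h}\subseteq R_t$.

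For each distinct term of the cycle choose one time $t$ at which it occurs, and let $u$ be the multiple of $h$ with $u\le t<u+h$. Form the block of $2h$ sets
\[
R'_s=\begin{cases}E_s,&u\le s<t,\\ E_s\cup a^{s-t}(R_t),&t\le s<u+2h.\end{cases}
\]
We have $R'_s\subseteq R_s$ and $R'_t=R_t$, and $a(R'_s)\subseteq R'_{s+1}$ within the block. The first set contains $E_0$. The image of the last set under $a$ lies in $E_0$, because
\[
a^{u+2h-t}(R_t)\subseteq a^h(R_{u+h})=E_0.
\]
Concatenate the blocks and repeat them periodically. The condition on $a$ holds throughout. Each $b(R'_s)$ lies in a term of the original cycle, and all those terms still occur. We have obtained a cycle of period at most $2h\,3^n$.
\end{proof}

\begin{proof}[Proof of the upper bound in Main Result \ref{Complexity}]
We check the procedure of Section \ref{sec:6}. By Proposition \ref{Criterion} and Lemma \ref{Partial}, $L^*<\infty$ exactly when some critical component has a cycle. Cancelling components have none. In Step 3 the terms of a cycle lie on a common closed walk, so none of them can be the first of them to be deleted. Conversely, if a nonempty set survives, then a closed walk through all vertices of its strong component is a cycle. The graph has at most $3^n$ vertices, which gives the running time.
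\end{proof}

\subsection{Appendix C}

Both lower bounds come from one construction. It embeds the following game, which is in the spirit of the tiling games of Chlebus \cite{Chlebus}.

\begin{definition}\ttl{Queue Game}
A \emph{queue game} consists of finite sets $Q$ of states and $\Gamma$ of symbols, a length $N\ge2$, a nonempty set of moves $\Delta\subseteq Q\times\Gamma\times Q\times Q\times\Gamma$, and an initial position $p_0$. A \emph{position} is a tuple $p=(q;\gamma_1,\dots,\gamma_N)\in Q\times\Gamma^N$, with \emph{front symbol} $\gamma_N$. A move $(q,\gamma,q',q'',\gamma'')$ is \emph{legal} at the positions with state $q$ and front symbol $\gamma$. It gives $p$ two successors,
\[
p'=(q';\gamma_1,\dots,\gamma_N)\quad\text{(stay)},\qquad p''=(q'';\gamma'',\gamma_1,\dots,\gamma_{N-1})\quad\text{(shift)}.
\]
A set $W$ of positions is \emph{safe} if every $p\in W$ has a legal move with both successors in $W$. The game is \emph{won} if $p_0$ belongs to a safe set.
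\end{definition}

\begin{proposition}\ttl{Embedding a Game in a Network}\label{Embedding}
Given a queue game and $m\ge1$ with $|Q|,|\Gamma|\le\lceil3^m/(m+1)\rceil$, there is a normalized pair $(A,B)$ of dimension
\[
n=(m+1)N+O\big(m(4^m+|\Delta|)\big),
\]
computable in time polynomial in $n$ and with nonzero entries $\pm1/d$ for integers $d\le2n$, such that the following hold.
\begin{enumerate}
\item[(1)] The pair has a schedule if and only if the game is won.
\item[(2)] Suppose every position has exactly one legal move, and $V$ positions can be reached from $p_0$ in at most $T$ steps. If the pair has an $L$-schedule, then $V\le(T+1)(L+2)$.
\end{enumerate}
\end{proposition}

We first describe the pair and then prove the proposition in two lemmata. Throughout, the name of a coordinate also denotes its positive literal.

\medskip
\emph{Codewords.} Among the consistent sets on $m$ coordinates, at least $\lceil3^m/(m+1)\rceil$ have a common nonzero size. Use these to give distinct codewords to the states, and also to the symbols. No codeword contains a different one. For a block $X$ of $m$ coordinates, $X[q]$ and $X[\gamma]$ denote the copies of the codewords in $X$.

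\medskip
\emph{Coordinates.} Let $P=3(4^m+|\Delta|)$. The network has the following parts.
\begin{itemize}
\item Blocks $X_1,\dots,X_N$ (the \emph{queue}), $F$ and $H$, each of $m$ coordinates, and three single coordinates $g,g',v$. The $2m+1$ coordinates in $F\cup H\cup\{g\}$ are called \emph{checked}.
\item One ring $y$, and two \emph{guard} rings for each checked coordinate. A ring $z$ consists of coordinates $z_0,\dots,z_{P-1}$, and we define literals $z_s$ for all $s\in\mathbb Z$ by $z_{s+P}=-z_s$.
\item Coordinates $u_0,\dots,u_J$. Here the guard rings $z$ are given distinct numbers $j(z)$, namely the $4m+2$ smallest integers that are at least $N$ and congruent to $2$ modulo $3$, and $J$ is the largest of these.
\end{itemize}
Since $J\le N+12m+5$, the dimension is as claimed. A position $p=(q;\gamma_1,\dots,\gamma_N)$ is represented by the consistent set
\[
\langle p\rangle=X_1[\gamma_1]\cup\dots\cup X_N[\gamma_N]\cup F[\gamma_N]\cup H[q]\cup\{g\}.
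\]

\emph{The clock.} Assign the \emph{phases} $0,3,\dots,P-3$ first to the $4^m$ maximal consistent sets on $F\cup H$ and then to the moves. Phases of the first kind, which include $0$, are \emph{idle}. At an idle phase $t$ let $D_t$ be the assigned set. At the phase $t$ of a move $(q,\gamma,q',q'',\gamma'')$ let
\[
D_t=H[q]\cup F[\gamma]\cup\{g\}.
\]
Put $D_t=\emptyset$ for the other $t$ in $[0,P)$, and extend by $D_{t+P}=-D_t$.

For the guard rings $z,z'$ of a checked coordinate $e$, choose $\zeta_z,\zeta_{z'}:\mathbb Z\to\{\pm1\}$ that change sign under $t\mapsto t+P$ and satisfy
\[
\zeta_z(t)=\zeta_{z'}(t)=\sigma\quad\text{if and only if}\quad\sigma e\in D_t.
\]
This is possible, by giving them opposite values when $D_t$ contains neither $e$ nor $-e$. The \emph{clock} at time $t$ is
\[
C_t=\{y_t\}\cup\{\zeta_z(t-s)\,z_s: z\text{ a guard ring},\ s\in\mathbb Z\}.
\]
It contains exactly one literal on each guard coordinate, and $C_{t+P}=-C_t$. Its literal on $z_1$ at time $t+1$ is $\zeta_z(t)z_1$. Hence, for $e,z,z'$ as above,
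\begin{equation}\label{guard}
\begin{aligned}
\sigma e\in D_t&\ \Longrightarrow\ \{\sigma z_1,\sigma z'_1\}\subseteq C_{t+1},\\
\sigma e\notin D_t&\ \Longrightarrow\ \{\sigma z_1,\sigma z'_1\}\cup C_{t+1}\text{ is inconsistent.}
\end{aligned}
\end{equation}

\emph{Interactions.} If $t\in[0,P)$ is the phase of the move $(q,\gamma,q',q'',\gamma'')$, put
\[
O_t=H[q'],\qquad O_{t+1}=H[q'']\cup X_1[\gamma''].
\]
Put $O_s=\emptyset$ for the other $s$ in $[0,P)$. The table defines $a$ and $b$ on positive literals, and negative literals have the opposite images.
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Coordinate & Image under $a$ & Image under $b$\\
\hline
in $X_i$, $i<N$ & its copy in $X_{i+1}$ & itself\\
in $X_N$ & $\emptyset$ & itself and its copy in $F$\\
in $F\cup H$, with guard rings $z,z'$ & $\{z_1,z'_1\}$ & $\emptyset$\\
$g$, with guard rings $z,z'$ & $\{z_1,z'_1,g'\}$ & $\{g\}$\\
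$g'$ & $\emptyset$ & $\{g\}$\\
$v$ & $\emptyset$ & $\langle p_0\rangle$\\
$y_s$, $0\le s<P$ & $\{y_{s+1}\}$ & $O_s$\\
$z_0$, $z$ a guard ring & $\{z_1\}$ & $\{u_{j(z)}\}$\\
$z_s$, $0<s<P$, $z$ a guard ring & $\{z_{s+1}\}$ & $\emptyset$\\
$u_j$, $j\ge1$ & $\{u_{j-1}\}$ & $\emptyset$\\
$u_0$ & $\emptyset$ & $C_0\cup\{v\}$\\
\hline
\end{tabular}
\end{center}
All these images are consistent, and $d_i=|a(+i)|+|b(+i)|$ lies between $1$ and $2n$ for every coordinate $i$. Giving row $i$ of $A$ and $B$ the entries $\pm1/d_i$, with the signs in the table, defines a normalized pair. Note that $a(C_t)=C_{t+1}$.

\begin{lemma}\ttl{A Schedule Contains a Strategy}\label{Sound}
If this pair has an $L$-schedule, then the game is won and part (2) of Proposition \ref{Embedding} holds.
\end{lemma}

\begin{proof}
Every literal has a path to $u_0$ or $-u_0$. Indeed, the queue leads to $F$, the ring $y$ leads to $H$, and $v$ and $g'$ lead to $g$. The checked coordinates lead to guard rings, these lead to the $u_j$, and the $u_j$ lead to $u_0$. So some term of the schedule contains $\pm u_0$, and a later one contains $\pm(C_0\cup\{v\})$. Discarding earlier terms and negating if necessary, we may assume that $C_0\cup\{v\}\subseteq R_0$. Then $C_t\subseteq R_t$ for all $t\ge0$. By \eqref{guard}, every checked literal in $R_t$ belongs to $D_t$.

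Say that a position $p$ \emph{occurs} at time $t$ if $\langle p\rangle\subseteq R_t$. Since $v\in R_0$, the position $p_0$ occurs at a time in $[1,L+1]$. Suppose $p$ occurs at $t$. Then $+g\in D_t$, so $t$ is congruent modulo $2P$ to the phase of a move. As no codeword contains a different one, this move has the state and front symbol of $p$, and so is legal at $p$. Using $y_t\in R_t$ and $y_{t+1}\in R_{t+1}$, the table gives for its successors
\[
\langle p'\rangle=b(\langle p\rangle)\cup b(y_t)\subseteq b(R_t),\qquad
\langle p''\rangle=b(a(\langle p\rangle))\cup b(y_{t+1})\subseteq b(R_{t+1}).
\]
Thus $p'$ occurs at time $t+1+\theta(t)$ and $p''$ at time $t+2+\theta(t+1)$. The positions that occur form a safe set containing $p_0$.

Two positions that occur at the same time have the same state and front symbol, and their shift successors again occur at a common time. Repeating this $N-1$ times shows that all their symbols agree. So at most one position occurs at each time. Under the hypothesis of (2), every position reachable in at most $T$ steps occurs at a time in $[1,(T+1)(L+2)]$, and the bound follows.
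\end{proof}

The converse needs more care. A schedule must accommodate the image under $b$ of each of its terms, and most of these images do not represent positions. The idle phases are there to absorb them.

\begin{lemma}\ttl{A Strategy Gives a Cycle}\label{Complete}
If the game is won, then the pair has a cycle.
\end{lemma}

\begin{proof}
Let $W$ be a safe set containing $p_0$. For each $p\in W$ fix a legal move with both successors in $W$. A \emph{tag} is a consistent set on the coordinates $u_{j(z)}$. A \emph{request} is the union of a tag and a set $S$ of one of the following kinds. We assign to each request a time $\varphi\in[0,2P)$ divisible by $3$.
\begin{enumerate}
\item[(I)] $S=\pm\langle p\rangle$ with $p\in W$. Here $\varphi$ is the phase of the chosen move, plus $P$ if the sign is negative.
\item[(II)] $S=\pm(C_0\cup\{v\})$. Here $\varphi=0$, or $\varphi=P$ if the sign is negative.
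\item[(III)] $S$ is any consistent set on $X_1\cup\dots\cup X_N\cup F\cup H$. Here $\varphi$ is an idle phase for which $D_\varphi$ contains the checked literals of $S$.
\end{enumerate}
Each $b(C_t)$ is the union of a tag and $b(y_t)$, so it is a request of kind (III). For a request $R$ define
\[
Y_j=C_{\varphi+j}\cup a^j(R),\qquad j\ge0.
\]
We claim that every $Y_j$ is consistent, that $Y_j=C_{\varphi+j}$ for $j>J$, and that every $b(Y_j)$ is a request. Since the negative of a request is a request and $C_{t+P}=-C_t$, we may assume the sign is positive in (I) and (II).

The checked literals of $R$ lie in $D_\varphi$, and its ring literals lie in $C_\varphi$. No checked literal is in the image of $a$. So by \eqref{guard} the ring literals of $Y_j$ are exactly those of $C_{\varphi+j}$, and $Y_0$ is consistent. For $j\ge1$ the rest of $Y_j$ consists of the queue contents of $R$ advanced by $j$ blocks, the tag lowered by $j$ places, and $g'$ if $j=1$ and $R$ has kind (I). This is consistent. The queue is empty for $j\ge N$, and the tag has vanished for $j>J$. This proves the first two claims.

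In $b(Y_j)$ the guard rings contribute a tag. The remaining contribution is as follows.
\begin{itemize}
\item If $Y_j$ contains $\pm u_0$, then $j=j(z)$ for some $z$. So $j\ge N\ge2$ and $\varphi+j\equiv2\pmod3$. The queue is empty, $g$, $g'$ and $v$ are absent, and $b(y_{\varphi+j})=\emptyset$. The contribution is $\pm(C_0\cup\{v\})$, which has kind (II).
\item If $R$ has kind (I) and $j=0$ or $j=1$, the contribution is $\langle p'\rangle$ or $\langle p''\rangle$, respectively. Both have kind (I).
\item If $R$ has kind (II) and $j=0$, the contribution is $\langle p_0\rangle$, since $O_0=\emptyset$.
\item In all other cases $Y_j$ has no literal on $g$, $g'$, $v$ or $u_0$. The contribution consists of the queue contents of $Y_j$, the copy in $F$ of its last block, and the consistent set $b(y_{\varphi+j})$ on $H\cup X_1$. If $j\ge1$ then $Y_j$ has no literal in $X_1$. If $j=0$ then $\varphi$ is idle and $b(y_\varphi)=\emptyset$. The contribution is therefore consistent and has kind (III).
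\end{itemize}
This proves the third claim.

For each request form the block $C_0,\dots,C_{\varphi-1},Y_0,\dots,Y_j$, where $j>J$ is chosen with $\varphi+j\equiv-1\pmod{2P}$. Within a block, $a$ maps each term into the next. It maps the last term to $C_0$, which is contained in the first term of every block. Concatenate these finitely many blocks and repeat them periodically. The image of each term under $b$ is a request, and every request is contained in the term $Y_0$ of its own block. So we have a cycle.
\end{proof}

Lemmata \ref{Sound} and \ref{Complete} prove Proposition \ref{Embedding}. It remains to choose the games.

\begin{proof}[Proof of the lower bound in Main Result \ref{Longest}]
For large $n$ let $m=\lfloor\frac14\log_3n\rfloor$ and $k=\lceil3^m/(m+1)\rceil$. Take $Q=\Gamma=\mathbb Z/k\mathbb Z$, the initial position $(0;0,\dots,0)$, and the moves $(q,\gamma,q+1,0,q)$ for all $q$ and $\gamma$. Every position has exactly one legal move, so the set of all positions is safe and the game is won. Starting in state $0$, staying $q$ times and then shifting appends the symbol $q$ and returns to state $0$. Hence all $k^N$ positions with state $0$ are reached in at most $kN$ steps. By Propositions \ref{Criterion} and \ref{Embedding},
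\[
\frac{k^N}{kN+1}-2\le L^*(A,B)<\infty.
\]
We have $4^m+|\Delta|\le2\cdot9^m\le2\sqrt n$. So the dimension is at most $n$ for a suitable
\[
N=\frac{n-O(\sqrt n\log n)}{m+1}.
\]
Adding zero rows and columns makes it exactly $n$, keeps the pair critical, and does not change $L^*$. Finally $kN+1\le n^2$, and
\[
N\log_3k\ge N\big(m-\log_3(m+1)\big)=n-O(n\log\log n/\log n).\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bounds in Main Result \ref{Complexity}]
Chandra, Kozen and Stockmeyer \cite{CKS} proved that alternating space $S$ equals deterministic time $2^{O(S)}$, for $S$ at least logarithmic. So a language in EXPTIME is decided by a one-tape alternating machine in polynomial space, and a language decidable in time $2^{O(s)}$ on inputs of length $s$ is decided by one in space $O(s)$. As usual, we may assume that all branches halt and that each universal configuration has two transitions. Fix such a machine and an input, and let $N+1\ge3$ cells suffice for the computation. We turn the computation into a queue game.

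Include a state $\top$ with the moves $(\top,\gamma,\top,\top,\gamma)$, so that the positions with this state form a safe set. By taking $q'=\top$ or $q''=\top$ we obtain moves in which only the shift, or only the stay, matters.

Arrange the tape in a circle. The state of the game records the state of the machine and the scanned symbol. The queue holds the other $N$ cells, from the left neighbor of the scanned cell at the back to its right neighbor at the front. A step of the head to the right is a shift, which appends the newly written symbol and records the old front symbol in the state. A step to the left is carried out as $N$ steps to the right. The first appends the newly written symbol with a mark, and the others copy symbols until the marked one is at the front. A stay then ends the rotation. A mark is erased when its symbol leaves the queue.

Every transition of the machine thus begins with a shift. An existential configuration gets one legal move for each of its transitions. A universal configuration gets a single move, whose shift begins the first transition and whose stay enters a state in which the only legal move begins the second. Accepting configurations lead to $\top$, and rejecting ones have no legal move. By induction on the computation tree, the game is won if and only if the machine accepts.

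The sets $Q$, $\Gamma$ and $\Delta$ depend only on the machine. Proposition \ref{Embedding} therefore produces, in polynomial time, a normalized pair of dimension $O(N)$ with entries of the required form. By Proposition \ref{Criterion}, it has $L^*=\infty$ exactly when the machine rejects. Since EXPTIME is closed under complement, the problem is EXPTIME-hard. It lies in EXPTIME by Appendix B.

By the time hierarchy theorem \cite{HS}, some language is decidable in time $O(8^s)$ but not in time $O(2^s)$. For this language the reduction gives $n\le\beta s$ for a constant $\beta$. An algorithm running in time $O(2^{n/\beta})$ would decide the language in time $O(2^s)$. So $\delta=1/\beta$ has the required property.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BW} L. Bunimovich and B. Webb. Restrictions and stability of time-delayed dynamical networks. Nonlinearity 26 (2013), 2131--2156.

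\bibitem{RW} D. Reber and B. Webb. Intrinsic stability: global stability of dynamical networks and switched systems resilient to any type of time-delays. arXiv:1906.04000 (2019).

\bibitem{LW} Q. Leishman and B. Webb. Delay-independent stability of nonlinear delay differential equations via isospectral reduction. arXiv:2508.16469 (2025).

\bibitem{CM} D. Chazan and W. Miranker. Chaotic relaxation. Linear Algebra Appl. 2 (1969), 199--222.

\bibitem{LM} B. Lubachevsky and D. Mitra. A chaotic asynchronous algorithm for computing the fixed point of a nonnegative matrix of unit spectral radius. J. ACM 33 (1986), 130--150.

\bibitem{BT} D. P. Bertsekas and J. N. Tsitsiklis. \emph{Parallel and Distributed Computation: Numerical Methods.} Prentice Hall, 1989.

\bibitem{Paz} A. Paz. \emph{Introduction to Probabilistic Automata.} Academic Press, 1971.

\bibitem{LaW} J. C. Lagarias and Y. Wang. The finiteness conjecture for the generalized spectral radius of a set of matrices. Linear Algebra Appl. 214 (1995), 17--42.

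\bibitem{BO} V. D. Blondel and A. Olshevsky. How to decide consensus? A combinatorial necessary and sufficient condition and a proof that consensus is decidable but NP-hard. SIAM J. Control Optim. 52 (2014), 2707--2726.

\bibitem{CHJ} P.-Y. Chevalier, J. M. Hendrickx and R. M. Jungers. Tight bounds for deciding convergence of consensus systems. arXiv:1601.04975 (2016).

\bibitem{TO} O. Toker and H. \"Ozbay. Complexity issues in robust stability of linear delay-differential systems. Math. Control Signals Systems 9 (1996), 386--400.

\bibitem{JDD} R. M. Jungers, A. D'Innocenzo and M. D. Di Benedetto. Modeling, analysis and design of linear systems with switching delays. arXiv:1401.1673 (2014).

\bibitem{BeW} M. A. Berger and Y. Wang. Bounded semigroups of matrices. Linear Algebra Appl. 166 (1992), 21--27.

\bibitem{Jungers} R. M. Jungers. \emph{The Joint Spectral Radius: Theory and Applications.} Lecture Notes in Control and Information Sciences 385, Springer, 2009.

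\bibitem{DD} B. De Schutter and B. De Moor. On the sequence of consecutive powers of a matrix in a Boolean algebra. SIAM J. Matrix Anal. Appl. 21 (1999), 328--354.

\bibitem{Landau} E. Landau. \"Uber die Maximalordnung der Permutationen gegebenen Grades. Arch. Math. Phys. (3) 5 (1903), 92--103.

\bibitem{Chlebus} B. S. Chlebus. Domino-tiling games. J. Comput. System Sci. 32 (1986), 374--392.

\bibitem{CKS} A. K. Chandra, D. C. Kozen and L. J. Stockmeyer. Alternation. J. ACM 28 (1981), 114--133.

\bibitem{HS} J. Hartmanis and R. E. Stearns. On the computational complexity of algorithms. Trans. Amer. Math. Soc. 117 (1965), 285--306.

\end{thebibliography}

\end{document}
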